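\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{fullpage}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\e}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\dif}{\,\mathrm{d}}
\DeclareMathOperator{\GFT}{GFT}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\KL}{KL}

\title{A Regret Analysis of Two-Sided Combinatorial Markets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An intermediary who posts a price to a seller and a buyer, and sees only their answers, can learn to maximize the gain from trade with regret of order $T^{2/3}$, provided that the valuations are independent and have bounded densities. Cesa-Bianchi, Cesari, Colomboni, Fusco, and Leonardi (2021) proved that this rate is optimal, and asked what happens in markets with many agents and complex valuations.

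We determine the minimax regret exponent of posted item prices in markets with $m$ goods, each held by its own seller, and any fixed number of buyers with arbitrary monotone valuations over bundles. The learner observes the agents' choices, but never their valuations or the gain from trade. Under bounded densities, the minimax regret is:
\begin{itemize}
\item $T^{2/3+o(1)}$ for independent agents, strong budget balance, and $m\le 3$;
\item $T^{3/4-1/(4m)+o(1)}$ for independent agents, strong budget balance, and $m\ge 4$;
\item $T^{3/4+o(1)}$ for correlated agents, weak budget balance, and every $m$.
\end{itemize}
The rate of bilateral trade therefore survives up to three goods and fails from four onward, yet the exponent never exceeds $3/4$. The increase is caused by the unobserved surplus of the buyers. Our main tool is a method for learning choice probabilities on an arbitrary set of prices while posting prices only in that set.
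\end{abstract}

\tableofcontents

\section{Introduction}

In a two-sided market, privately informed sellers and buyers trade through an intermediary who cannot subsidize them. Myerson and Satterthwaite \cite{MS83} showed that full efficiency is in general incompatible with incentive compatibility, individual rationality, and budget balance, even with one agent on each side. Posted prices are the standard compromise. They satisfy the three constraints and ask the agents only to make a choice. Good prices, however, depend on the distributions of the valuations, which the intermediary rarely knows.

Cesa-Bianchi et al.\ \cite{CCCFL21} studied how to learn a price for bilateral trade from the agents' answers alone. The difficulty is that the objective is hidden: an accepted price does not reveal how much either side gained. They showed that the optimal regret after $T$ rounds is $\widetilde\Theta(T^{2/3})$ when the two valuations are independent (iv) and have bounded densities (bd), and that it is linear if either assumption is dropped. The first open direction in their paper concerns markets with several buyers and sellers, different priors, and complex valuation functions.

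We study this question in a market with $m$ sellers, each holding a different good, and $n$ buyers who may view the goods as substitutes, as complements, or as any mixture of the two. In each round the intermediary posts one price per good. The sellers decide whether to offer their goods, and the buyers take turns purchasing their favorite bundles among the goods that remain. The benchmark is the best fixed price vector.

The action space is now $m$-dimensional. Generic methods for Lipschitz rewards give regret of order $T^{(m+1)/(m+2)}$ \cite{KSU19}, and even that requires observing the reward. One might therefore expect the exponent to approach $1$ as the market grows. We show that it does not, and we compute it for every $m$ and $n$.

\subsection{Overview of our Results}

Let
\[
\alpha_m:=\max\Bigl\{\frac23,\ \frac34-\frac1{4m}\Bigr\}.
\]
Thus $\alpha_1=\alpha_2=\alpha_3=2/3$, while $\alpha_4=11/16$ and $\alpha_5=7/10$. We prove the following results, summarized in Table~\ref{tab}.
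\begin{itemize}
\item Under (iv) and (bd), the strongly budget balanced algorithm \emph{Multiscale Scouting} has regret at most $T^{\alpha_m+o(1)}$ (Theorem~\ref{thm:upper}).
\item In the same setting, every algorithm has worst-case regret $\Omega(T^{\alpha_m})$ (Theorem~\ref{thm:lower}). One buyer suffices. For $m\ge4$, her valuation is within $O(T^{-1/(4m)})$ of an additive one.
\item Without (iv), strong budget balance forces linear regret \cite{CCCFL21}. If the intermediary may post personalized prices and keep the margin (weak budget balance), the minimax regret under (bd) alone is $T^{3/4+o(1)}$ for every $m$ and $n$ (Theorem~\ref{thm:wbb}). The upper bound is ours; the lower bound is inherited from bilateral trade \cite{CCCFL23,CJLZ25}.
\end{itemize}

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|l|c|c|l|}
\hline
Budget balance & Valuations & $m\le3$ & $m\ge4$ & Reference\\ \hline
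Strong & iv+bd & $T^{2/3}$ & $T^{3/4-1/(4m)}$ & Theorems~\ref{thm:upper} and~\ref{thm:lower}\\ \hline
Strong & only iv, or only bd & $T$ & $T$ & \cite{CCCFL21} and Remark~\ref{rem:pad}\\ \hline
Weak & bd & $T^{3/4}$ & $T^{3/4}$ & Theorem~\ref{thm:wbb}\\ \hline
\end{tabular}
\caption{Minimax regret under realistic feedback, up to factors $T^{o(1)}$.}
\label{tab}
\end{table}

These results concern the dependence on $T$ for a market of fixed size. The constants grow very quickly with $m$, and we do not obtain a useful rate for the $o(1)$ terms.

\subsection{Technical Challenges}

\paragraph{The hidden surplus.}
A buyer's surplus is the integral of her demand along a path of increasing prices. With one good, all these paths lie on the same line, and a single phase of random prices estimates every integral. This is the scouting phase of \cite{CCCFL21}. With $m$ goods we arrange the paths in a dyadic tree. Edges of length $h$ lie within distance $O(h)$ of a nearly optimal price, so exploring them costs about $h$ per round. There are at most $h^{-m}$ such edges, but we show that, at accuracy $\e$, they can be learned as if there were only $h/\e$ of them. The regret spent at scale $h$ is then about
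\[
h\cdot\min\{h^{-m},\,h/\e\}\cdot(h/\e)^2 .
\]
For $m\le3$ no scale is more expensive than $h=1$. For $m\ge4$ the scale $h=\e^{1/(m+1)}$ dominates, and it produces the exponent $\alpha_m$.

\paragraph{Learning on the surviving prices.}
To keep exploration cheap, we must learn choice probabilities on the set of prices that have not been eliminated, without leaving that set. We have no control over its shape. We first approximate a choice probability within $\e$ by a sum of constantly many step functions, each with about $1/\e$ steps. This is a misspecified linear model of dimension about $1/\e$. On an arbitrary action set, the standard analysis multiplies the approximation error by the square root of the dimension \cite{LSW20}, which would destroy our bound. Our Reconstruction Lemma shows that, for sums of step functions, a subpolynomial factor suffices.

\paragraph{The lower bound.}
We need about $h^{-m}$ price vectors that are all optimal, separated by valleys of depth $h$. We must then be able to improve any one of them by $h^{m+1}$ in a way that is visible only from the valleys. The improvement is so small that the base instance has to be tuned exactly. We use a buyer whose valuation is not additive, but whose expected surplus is exactly additive in the relevant range of prices.

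\subsection{Further Related Work}

The results of \cite{CCCFL21} have been extended to weak budget balance \cite{CCCFL24}, approximate regret \cite{AFF24}, smoothed adversaries \cite{CCCFL23}, and global budget balance \cite{BCCF24,CJLZ25}. Learning with several traders of one kind of good is studied in \cite{BFN24,LCM25}. For known priors, two-sided combinatorial markets admit constant-factor welfare approximations for suitable classes of valuations \cite{CGKLRT20,BK21}. Cesa-Bianchi, Colomboni, and Kasy \cite{CCK25} obtain the rate $T^{2/3}$ for a one-dimensional taxation problem with hidden surplus. Multidimensional welfare maximization from observed purchases is considered in \cite{RSUW16,JMT17} for a single seller with convex costs. Those works exploit convex duality, whereas our objective can have many isolated maxima.

The closest work on the algorithmic side is by Castiglioni, Lunghi, and Marchesi. They learn a multivariate CDF on a full grid from $\e^{-3}\operatorname{polylog}(1/\e)$ one-bit queries \cite{CLM26a}. This gives regret $\widetilde O(T^{3/4})$ when a trade needs the consent of all agents and the reward is observable. They later observed that a similar guarantee on arbitrary subsets of the grid would give regret $T^{2/3}$ by successive elimination \cite{CLM26b}. Lacking such a guarantee, they obtained $\widetilde O(T^{7/10})$ in dimension two, and then $\widetilde O(T^{2/3})$ for profit in bilateral trade \cite{CLM26c}. Their regret bounds need no density assumption. Our Survey Lemma gives the guarantee on arbitrary subsets in every dimension, under (bd) and up to a factor $T^{o(1)}$.

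Several of our ingredients adapt known ideas. The Approximation Lemma uses the truncation behind sparse grids \cite{BG04}. The Reconstruction Lemma uses an entropy-based regularization in the spirit of \cite{Tao06}, the connection between entropy inequalities and the smoothing effect of Markov operators \cite{AG76}, and a robust scatter matrix \cite{Mar76}. Our lower bound shares with \cite{CCCFL23} the pattern of many candidate optima, each with its own costly informative actions.

\section{The Two-Sided Market Learning Protocol}

There are $m$ goods and $n$ buyers. Seller $j\in[m]$ holds good $j$ and values it at $S_j\in[0,1]$. Buyer $i\in[n]$ has a valuation $B_i\colon2^{[m]}\to\R$ with $B_i(\varnothing)=0$ and
\[
0\le B_i(X\cup\{j\})-B_i(X)\le1\qquad\text{for all $X$ and $j$.}
\]
Up to scaling, this allows every monotone valuation. For a vector $p$ we write $p(X):=\sum_{j\in X}p_j$, and $\one_X$ is the indicator vector of $X$.

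\begin{quote}
\textbf{Learning protocol.} In each round $t=1,\dots,T$:
\begin{enumerate}
\item New agents arrive with hidden valuations $(S_1,\dots,S_m,B_1,\dots,B_n)$.
\item The learner posts a price vector $p=P_t\in[0,1]^m$.
\item The goods in $A_1:=\{j:S_j\le p_j\}$ are offered.
\item For $i=1,\dots,n$, buyer $i$ takes a bundle $X_i\subseteq A_i$ maximizing $B_i(X)-p(X)$. She pays $p_j$ to each seller $j\in X_i$, and leaves $A_{i+1}:=A_i\setminus X_i$.
\item The learner earns the hidden reward $\GFT(p):=\sum_i\bigl(B_i(X_i)-S(X_i)\bigr)\in[0,m]$.
\end{enumerate}
\end{quote}
Unsold goods stay with their sellers. The prescribed behavior is a dominant strategy for every agent, participation is ex post individually rational, and the budget is strongly balanced.

Let $G(p):=\E[\GFT(p)]$ and $G^\star:=\sup_pG(p)$. The \emph{gap} of $p$ is $G^\star-G(p)$, and the regret is
\[
R_T:=\E\Bigl[\sum_{t=1}^T\bigl(G^\star-G(P_t)\bigr)\Bigr].
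\]
The minimax regret $R_T^\star$ is the infimum over algorithms of the supremum of $R_T$ over the distributions under consideration.

\subsection{Feedback}

Under \emph{realistic feedback} the learner observes only the \emph{outcome} $(A_1,X_1,\dots,X_n)$. For $m=n=1$ this is slightly less than the two bits of \cite{CCCFL21}, since the buyer's answer is seen only when the seller accepts.

\subsection{Environment}

The valuation profiles are i.i.d.\ across rounds. Every decision in the protocol is determined by \emph{comparisons}. A comparison is a pair $(a,V)$ consisting of a nonzero \emph{normal} $a\in\{-1,0,1\}^m$ and a random \emph{threshold} $V$. It holds at $p$ if $a\cdot p\le V$. The comparisons of seller $j$ are $\pm(\one_{\{j\}},S_j)$. Those of buyer $i$ are $\bigl(\one_X-\one_Y,\,B_i(X)-B_i(Y)\bigr)$ for $X\ne Y$.

\begin{description}
\item[Independent valuations (iv):] the $m+n$ agents are mutually independent. Their distributions may differ, and the values of one buyer for different bundles may be correlated.
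\item[Bounded density (bd):] for every family of comparisons in which the normals contributed by each agent are linearly independent, the thresholds have a joint density bounded by $M\ge1$.
\end{description}

For $m=n=1$ these are the assumptions of \cite{CCCFL21}. A surjective linear map sends a bounded density with bounded support to a bounded density. Hence (bd) holds, for some $M$, if the sellers' values and the buyers' values for nonempty bundles have a bounded joint density. It also holds if $B_i(X)=b_i(X)+\xi_i(X)$, where the set functions $\xi_i$ are arbitrary and $(S,b_1,\dots,b_n)\in[0,1]^{m(n+1)}$ has a uniformly bounded conditional density given them.

Our upper bounds hold, with the same proofs, if each buyer is restricted to a fixed downward-closed family of bundles and (bd) is required only for comparisons within that family. This covers unit-demand buyers, for example.

Under (bd), ties have probability zero at each price. Up to a null event, each outcome therefore occurs exactly when a fixed set of comparisons holds. The outcomes at $p$ and $p'$ differ only if some threshold falls between $a\cdot p$ and $a\cdot p'$. It follows that $G$ and all outcome probabilities are Lipschitz.

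Throughout, $m$, $n$, and $M$ are fixed. The constants $c,C>0$ and those in $O(\cdot)$ and $\Omega(\cdot)$ may depend on them. An upper bound with a factor $T^{o(1)}$ means that, for each fixed $\eta>0$, the algorithm can be tuned so that this factor is at most $T^\eta$ for all large $T$, uniformly over the distributions.

\begin{remark}[Padding]\label{rem:pad}
Lower bounds for one buyer extend to $n$ buyers. Replace $S_j$ by $(1+S_j)/2$ and $B_1(X)$ by $(|X|+B_1(X))/2$, and add additive buyers whose item values are independent and uniform on $[0,1/3]$. An offered good now costs at least $1/2$, so the new buyers never buy. The price $p_j$ acts as the price $(2p_j-1)^+$ did before, and all gains are halved.

A bilateral instance can also be padded with more goods. Their sellers have independent values uniform on $[1/2,1]$, and all buyers have independent additive values for them, uniform on $[0,1/3]$. These goods never trade, and the learner can simulate the feedback about them. Both operations preserve (iv), and preserve (bd) up to a constant factor in $M$.
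\end{remark}

\section{Learning on an Arbitrary Set of Prices}

This section develops the estimation procedure used in both of our upper bounds.

\begin{definition}
Fix a dimension $d=O(1)$. A function on $[0,1]^d$ is \emph{polyhedral} if it is a sum of $O(1)$ terms of the form
\begin{equation}\label{eq:poly}
p\mapsto\E\Bigl[W\prod_{r=1}^k\I\{a_r\cdot p\le V_r\}\Bigr].
\end{equation}
Here $k=O(1)$, the weight satisfies $|W|=O(1)$, and the normals $a_r\in\{-1,0,1\}^d$ are nonzero and known to the learner. We require $(V_r)_{r\in R}$ to have a density bounded by $M$ whenever $(a_r)_{r\in R}$ is linearly independent.
\end{definition}

Under (bd), the probability of any set of outcomes is a polyhedral function of the prices. So is $G$, if we take $W$ to be the gain associated with each outcome.

We use two lemmas, proved in the appendix. The first replaces a polyhedral function by a few step functions.

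\begin{lemma}[Approximation]\label{lem:approx}
Fix an integer $L\ge1$, on which constants may depend, and let $f$ be polyhedral. For every integer $b\ge2$ there are $D=O(1)$ partitions of $[0,1]^d$, each with $O(b^{L+d})$ parts and determined by $L$, $b$, and the normals, such that
\[
\Bigl\|f-\sum_{k=1}^Dg_k\Bigr\|_\infty=O(b^{-L}),
\]
where $g_k$ is constant on the parts of the $k$-th partition and $\|g_k\|_\infty=O(1)$.
\end{lemma}

The second lemma expresses the value of such a sum at one point as a signed average of its values on a given set. The weights have small total mass, which controls the bias of the resulting estimator. They are also spread out, which controls its variance.

\begin{lemma}[Reconstruction]\label{lem:recon}
For all $D\in\mathbb N$ and $\eta\in(0,1)$ there is $N_0$ such that the following holds for $N\ge N_0$. Let $Z$ be a nonempty set with $|Z|\le N$, and let $\cP_1,\dots,\cP_D$ be partitions of $Z$ with at most $K$ parts each. Then, for at least half of the points $z\in Z$, there are weights $Q(z,\cdot)\in\R^Z$ with
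\[
\sum_{y\in Z}|Q(z,y)|\le N^\eta,\qquad
\max_{y\in Z}|Q(z,y)|\le\frac{N^\eta K}{|Z|},\qquad
\Bigl|g(z)-\sum_{y\in Z}Q(z,y)g(y)\Bigr|\le\frac{\|g\|_\infty}{N}
\]
for every function $g$ that is constant on the parts of one of the $\cP_k$.
\end{lemma}

These conditions involve only the partitions, and the weights can be found by linear programming.

\begin{lemma}[Survey]\label{lem:survey}
Let $f$ be polyhedral, let $Z\subset[0,1]^d$ have $T^{O(1)}$ points, and let $\e\in[1/T,1]$. Suppose that a query to $z\in Z$ returns a fresh sample with mean $f(z)$ and magnitude $O(1)$. There is a procedure that makes at most
\[
T^{o(1)}\,\min\{|Z|,\,1/\e\}\,\e^{-2}
\]
queries, all in $Z$, and with probability at least $1-T^{-2}$ estimates $f$ within $\e$ at every point of $Z$.
\end{lemma}

\begin{proof}
If $|Z|\le1/\e$, query each point $O(\e^{-2}\ln T)$ times and apply Hoeffding's inequality.

Otherwise fix $\eta\in(0,1/2)$. Apply Lemma~\ref{lem:approx} with $L:=\lceil4d/\eta\rceil$ and $b:=\lceil(T^{2\eta}/\e)^{1/L}\rceil$. The approximation error is $O(\e T^{-2\eta})$, and for large $T$ each partition has at most $K:=T^{3\eta}/\e$ parts. Choose a constant $s\ge2$ with $|Z|\le N:=T^s$, and apply Lemma~\ref{lem:recon} with parameter $\eta/s$.

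Query a uniformly random $y\in Z$, and let $Y$ be the answer. For each $z$ covered by Lemma~\ref{lem:recon}, the variable $|Z|\,Q(z,y)\,Y$ has mean $\sum_{y'}Q(z,y')f(y')$. This mean differs from $f(z)$ by at most
\[
(1+T^\eta)\,O(\e T^{-2\eta})+O(1/N)\le\e/2 .
\]
The variable has magnitude $O(T^\eta K)$, and its second moment is $O\bigl(|Z|\sum_{y'}Q(z,y')^2\bigr)=O(T^{2\eta}K)$. By Bernstein's inequality and a union bound, averaging over $O(T^{2\eta}K\e^{-2}\ln T)$ queries estimates $f$ within $\e$ at all these points, with probability at least $1-T^{-3}$.

Now repeat the procedure on the set of uncovered points, which is at most half as large. After $O(\ln T)$ repetitions every point is covered. For large $T$ the total number of queries is at most $T^{6\eta}\e^{-3}$.
\end{proof}

We call this procedure \emph{surveying $f$ on $Z$ at accuracy $\e$}.

\section{Realistic Feedback and Strong Budget Balance (iv+bd)}

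We begin by separating the observable part of the gain from trade from the hidden part. For a seller $j$, let
\[
F_j(x):=\P[S_j\le x],\qquad I_j(x):=\E[(x-S_j)^+],\qquad s_j(p):=\P[\text{good $j$ is sold at }p].
\]
For a buyer $i$ and a set $A\subseteq[m]$, let
\[
\pi_{i,A}(p):=\P[A_i=A\text{ at }p],\qquad U_{i,A}(p):=\E\Bigl[\max_{X\subseteq A}\bigl(B_i(X)-p(X)\bigr)\Bigr].
\]
Let $q_{i,A}(p)\in[0,1]^A$ be the expected indicator vector of the bundle attaining this maximum. Both $U_{i,A}$ and $q_{i,A}$ depend only on the prices of the goods in $A$.

\begin{lemma}[Decomposition]\label{lem:dec}
Under (iv) and (bd):
\begin{enumerate}
\item[(a)] With the convention $0/0=0$,
\begin{equation}\label{eq:dec}
G(p)=\sum_{i=1}^n\sum_{A\subseteq[m]}\pi_{i,A}(p)\,U_{i,A}(p)+\sum_{j=1}^m\frac{I_j(p_j)\,s_j(p)}{F_j(p_j)} .
\end{equation}
\item[(b)] We have $U_{i,A}(\one)=0$ and, whenever $y,y+u\in[0,1]^A$,
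\[
U_{i,A}(y)-U_{i,A}(y+u)=\int_0^1u\cdot q_{i,A}(y+\lambda u)\dif\lambda .
\]
\item[(c)] If $p'\ge p$ and the two vectors agree outside $A$, then $\pi_{i,A}(p')\ge\pi_{i,A}(p)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The payments cancel, so the gain from trade is the sum of the agents' gains in utility. The set $A_i$ is determined by the sellers and the earlier buyers, and is therefore independent of $B_i$. This gives the first sum. Seller $j$ gains $(p_j-S_j)^+$ on the event $E_j$ that her good would be bought if offered, and nothing otherwise. This event is independent of $S_j$, and $s_j(p)=F_j(p_j)\P[E_j]$. This gives the second sum.

(b) Since $B_i(X)\le|X|$, the surplus is zero when all prices equal $1$. For a fixed valuation, the surplus at $y+\lambda u$ is piecewise linear in $\lambda$. Its slope is $-u(X)$, where $X$ is the chosen bundle. Integrate and take expectations.

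(c) If $A_i=A$ at $p$, then the goods in $A$ are offered and no earlier buyer takes any of them. Raising their prices does not change the offered set. By induction on the buyers, it almost surely does not change the choices made before buyer $i$ either.
\end{proof}

Part (c) matters because the learner does not choose which goods a buyer faces. It ensures that $q_{i,A}$ remains observable along every increasing path that starts at $p$ and moves only the prices in $A$.

\subsection{Multiscale Scouting}

Set
\[
\beta:=2+\frac{(m-3)^+}{m+1},\qquad\text{so that}\qquad\frac{\beta}{\beta+1}=\alpha_m .
\]

Fix a buyer $i$ and a nonempty set $A$. For $p\in(0,1]^m$, let $p^{(\ell)}\in(0,1]^A$ be obtained by rounding the prices in $A$ up to multiples of $2^{-\ell}$. Then $p^{(0)}=\one$. For $\ell\ge1$ and $h=2^{-\ell}$, we have $p^{(\ell-1)}=p^{(\ell)}+hu$ for some \emph{direction} $u\in\{0,1\}^A$. By Lemma~\ref{lem:dec}(b),
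\begin{equation}\label{eq:edge}
U_{i,A}(p^{(\ell)})-U_{i,A}(p^{(\ell-1)})=h\,f_{h,u}(p^{(\ell)}),
\qquad f_{h,u}(y):=\int_0^1u\cdot q_{i,A}(y+\lambda hu)\dif\lambda .
\end{equation}
The function $f_{h,u}$ is polyhedral, with constants independent of $h$. Indeed, $u\cdot q_{i,A}$ is polyhedral, and averaging over $\lambda$ adds an independent random shift to the thresholds. Such a shift does not increase their density bounds.

Let $Z'$ be a set of prices, and let $y=p^{(\ell)}$ have direction $u$, where $p\in Z'$. To \emph{query $f_{h,u}$ at $y$ through $Z'$}, fix one such $p$ and draw $\lambda$ uniformly from $[0,1]$. Post the vector that equals $y+\lambda hu$ on $A$ and equals $p$ outside $A$. Repeat this same vector until $A_i=A$, and then return $u(X_i)$. Since $B_i$ is independent of $A_i$, the answer has mean $f_{h,u}(y)$.

\begin{quote}
\textbf{Algorithm: Multiscale Scouting.} Start with $Z:=\{1/T,2/T,\dots,1\}^m$. For $\e=1,\frac12,\frac14,\dots$, as long as $\e\ge T^{-1/(\beta+1)}$, set $\delta:=\e/\ln^2T$ and run the following phase.
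\begin{enumerate}
\item Post $\lceil2\delta^{-2}\ln T\rceil$ uniformly random price vectors $P$. Estimate $I_j(x)$ by the average of $\I\{S_j\le P_j\le x\}$.
\item Survey all the functions $\pi_{i,A}$, $F_j$, and $s_j$ on $Z$ at accuracy $\delta$. Clip the estimates to $[0,1]$.
\item For each $i$, each nonempty $A$, and each $\theta\in\{\delta,2\delta,4\delta,\dots\}\cap(0,1]$, let
\[
Z_\theta:=\{p\in Z:\ \theta\le\widehat\pi_{i,A}(p)-\delta<2\theta\}.
\]
For each $\ell\ge1$ with $h:=2^{-\ell}\ge\delta/\theta$ and each direction $u$, survey $f_{h,u}$ at accuracy $\delta/(\theta h)$ on the points $p^{(\ell)}$, $p\in Z_\theta$, that have direction $u$. Make the queries through $Z_\theta$.

For $p\in Z_\theta$, let $\widehat U_{i,A}(p)$ be the sum over these levels of the estimated increments \eqref{eq:edge}, clipped to $[0,m]$. If $p$ is in no $Z_\theta$, let $\widehat U_{i,A}(p):=0$.
\item Compute $\widehat G$ by inserting the estimates in \eqref{eq:dec}, with $\max\{\widehat F_j,\widehat I_j,\widehat s_j\}$ as the denominator. Remove from $Z$ every $p$ with $\widehat G(p)<\max_Z\widehat G-2\e$.
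\end{enumerate}
After the last phase, post any vector in $Z$ in all remaining rounds. In any case, stop after round $T$.
\end{quote}

Step 1 is the scouting estimator of \cite{CCCFL21}. It is unbiased, since $I_j(x)=\int_0^xF_j$. By Hoeffding's inequality, it is accurate within $\delta$ at all grid points with probability $1-O(T^{-2})$. We say that Step 1 or a survey \emph{fails} if it misses its stated accuracy.

\begin{lemma}\label{lem:phase}
Let $T$ be large, and suppose that all prices in $Z$ have gap $O(\e)$ at the start of a phase.
\begin{enumerate}
\item[(a)] If nothing fails in the phase, then $|\widehat G-G|\le\e$ on $Z$.
\item[(b)] The expected regret incurred in the phase, up to the first failure if there is one, is at most $T^{o(1)}\e^{-\beta}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The map $(I,s,F)\mapsto Is/\max\{I,s,F\}$ is Lipschitz on $\R_{\ge0}^3$. It equals $Is/F$ at the true values, because $I_j,s_j\le F_j$. Each seller's term in \eqref{eq:dec} is therefore estimated within $O(\delta)$.

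Consider a buyer's term. If $p$ is in no $Z_\theta$, then $\pi_{i,A}(p)\le3\delta$, and the error is $O(\delta)$. If $p\in Z_\theta$, then
\begin{equation}\label{eq:theta}
\theta\le\pi_{i,A}(p)\le4\theta .
\end{equation}
Each of the $O(\ln T)$ increments is estimated within $\delta/\theta$. The true increments telescope to $U_{i,A}(p^{(\ell)})$, where $\ell$ is the last level used, or $\ell=0$ if there is none. Since $2^{-\ell}<2\delta/\theta$, this value is within $2m\delta/\theta$ of $U_{i,A}(p)$. Hence
\[
|\widehat\pi_{i,A}\widehat U_{i,A}-\pi_{i,A}U_{i,A}|\le m\delta+4\theta\cdot O\Bigl(\frac{\delta\ln T}{\theta}\Bigr)=O(\delta\ln T).
\]
The total error is $O(\e/\ln T)$, which is at most $\e$ for large $T$.

(b) Step 1 lasts $T^{o(1)}\e^{-2}$ rounds. Step 2 lasts $T^{o(1)}\e^{-3}$ rounds, each with gap $O(\e)$. Both are within the claimed bound.

Now consider one survey in Step 3. Every vector it posts is obtained from some $p\in Z_\theta$ by raising the prices in $A$ by at most $2h$. Since $G$ is Lipschitz and $h\ge\delta$, the gap of this vector is $O(\e+h)=O(h\ln^2T)$. By Lemma~\ref{lem:dec}(c) and \eqref{eq:theta}, a query takes at most $1/\theta$ rounds in expectation. The surveyed set has at most $h^{-m}$ points. By Lemma~\ref{lem:survey}, the expected regret of the survey is at most
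\[
T^{o(1)}\cdot\frac h\theta\cdot\min\Bigl\{h^{-m},\frac{\theta h}{\delta}\Bigr\}\Bigl(\frac{\theta h}{\delta}\Bigr)^2
\le T^{o(1)}\,\delta^{-2}\min\Bigl\{h^{3-m},\frac{h^4}{\delta}\Bigr\}.
\]
If $m\le3$, the last minimum is at most $1$. If $m\ge4$, it is at most the weighted geometric mean
\[
\bigl(h^{3-m}\bigr)^{\frac4{m+1}}\bigl(h^4/\delta\bigr)^{\frac{m-3}{m+1}}=\delta^{-\frac{m-3}{m+1}} .
\]
Each survey thus costs $T^{o(1)}\delta^{-\beta}$, and there are $O(\ln^2T)$ of them.
\end{proof}

\begin{theorem}\label{thm:upper}
Fix $m,n\ge1$ and $M\ge1$. Under realistic feedback, (iv), and (bd), Multiscale Scouting has regret
\[
R_T\le T^{\alpha_m+o(1)} .
\]
\end{theorem}

\begin{proof}
Gaps are nonnegative, so we may bound the cost of the phases as if they were not interrupted at round $T$. There are $O(\ln^3T)$ estimation steps. The probability that any of them fails is $O(T^{-2}\ln^3T)$, so the rounds after a failure contribute $o(1)$ to the regret.

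As long as nothing fails, induction and Lemma~\ref{lem:phase}(a) show that a best grid point survives, and that the survivors of the phase with parameter $\e$ have gap at most $4\e+O(1/T)$. The hypothesis of Lemma~\ref{lem:phase} therefore holds in every phase. The last phase has $\e=\Theta(T^{-1/(\beta+1)})$. Summing a geometric series gives
\[
R_T\le T^{o(1)}\,T^{\beta/(\beta+1)}+O\bigl(T\cdot T^{-1/(\beta+1)}\bigr)=T^{\alpha_m+o(1)} .\qedhere
\]
\end{proof}

\begin{remark}
If the realized gain from trade were revealed, Steps 1--3 could be replaced by one survey of $G$ on $Z$. Each phase would cost $T^{o(1)}\e^{-2}$, and the regret would be at most $T^{2/3+o(1)}$ for every $m$. By the next theorem, hiding the gain strictly increases the exponent for $m\ge4$.
\end{remark}

\subsection{\texorpdfstring{$T^{\alpha_m}$}{Matching} Lower Bound (iv+bd)}

We now show that the exponent in Theorem~\ref{thm:upper} is optimal.

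\begin{theorem}\label{thm:lower}
For all $m,n\ge1$ there are $M_0,c>0$ such that, under realistic feedback, (iv), and (bd) with any $M\ge M_0$,
\[
R_T^\star\ge c\,T^{\alpha_m}\qquad\text{for all }T .
\]
\end{theorem}

\begin{proof}
By Remark~\ref{rem:pad} we may take $n=1$, and we drop the buyer's index. Let $K$ be an integer larger than a suitable constant $K_0(m)$, and set
\[
h:=\frac1{40K},\qquad H:=(2m+2)h\le\frac1{40},\qquad \Lambda:=\Bigl\{\frac3{10}+8hk:\ k=0,\dots,K\Bigr\}\subset\Bigl[\frac3{10},\frac12\Bigr].
\]
All constants in this proof depend only on $m$.

\paragraph{Step 1: a bilateral instance with many optimal prices.}
Let $b$ be uniform on $[\frac15,\frac35]$ with probability $\frac12$, and uniform on $[\frac45,\frac9{10}]$ otherwise. Let $f$ be its density, and let $J(x):=\E[(b-x)^+]$. Then $\frac16\le J\le1$ on $[0,\frac12]$, and $f=\frac54$ on $[\frac15,\frac35]$.

Define $\omega(x):=1$ on $[0,\frac3{10})$ and $\omega(x):=-\frac1{25}\frac{\mathrm d}{\mathrm dx}\dist(x,\Lambda)$ on $[\frac3{10},\frac12]$. Let $y$ solve the linear equation
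\[
Jy''=fy+\omega\quad\text{a.e.\ on }[0,\tfrac12],\qquad y(0)=y'(0)=0 .
\]
On $[0,\frac3{10}]$ we have $y''\ge1$, so $y'(\frac3{10})\ge\frac3{10}$ and $y(\frac3{10})>\frac1{25}$. From then on, $fy+\omega\ge0$ as long as $y\ge\frac1{25}$. Hence $y$ keeps increasing and $y''\ge0$ throughout. By Gr\"onwall's inequality, $y''$ is bounded by an absolute constant. In particular, $\gamma:=1/y'(\frac12)$ lies between two positive absolute constants.

Give the seller the density $\gamma y''$ on $[0,\frac12]$. Let $F$ be her CDF and let $I(x):=\int_0^xF$, so that $I=\gamma y$ on $[0,\frac12]$. The expected gain from trade of this bilateral instance is
\[
g(x):=F(x)J(x)+I(x)\,\P[b\ge x],\qquad\text{with}\qquad g'=F'J-fI .
\]
Thus $g'=\gamma\omega$ on $[0,\frac12]$, while $g'\le-\gamma/25$ on $(\frac12,\frac35)$ and $g'\le0$ on $(\frac35,1)$. It follows that $g$ takes its maximum value $g^\star$ at every point of $\Lambda$, and that
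\begin{equation}\label{eq:saw}
g^\star-g(x)\ge c\,\dist(x,\Lambda)\quad\text{for all }x\in[0,1],\qquad F(\tfrac3{10})\ge c .
\end{equation}

\paragraph{Step 2: the base market.}
The $m$ sellers are independent copies of this seller. The buyer is \emph{low} or \emph{high} with equal probability.

A low buyer draws $b_1,\dots,b_m$ uniformly from $[\frac15,\frac35]$, and draws $\xi_X$ uniformly from $[-H,H]$ for every $X\subseteq[m]$, all independently. Her valuation is
\[
B(X):=w_X-w_\varnothing,\qquad\text{where }w_X:=b(X)+\xi_X .
\]
We compute her expected surplus when she faces a set $A$ at prices $p\in\mathcal Q:=[\frac14,\frac{11}{20}]^m$. With $Y:=\{j\in A:b_j>p_j\}$, every $X\subseteq A$ satisfies
\[
b(X)-p(X)=\sum_{j\in A}(b_j-p_j)^+-\sum_{j\in X\triangle Y}|b_j-p_j| .
\]
The variables $\xi_X$ are i.i.d.\ with mean zero, so conditionally on $b$ we may relabel them by $X\mapsto X\triangle Y$. Her expected surplus is therefore
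\[
\sum_{j\in A}\E[(b_j-p_j)^+]+c_A,\qquad c_A:=\E\Bigl[\max_{X\subseteq A}\Bigl(\xi_X-\sum_{j\in X}|b_j-p_j|\Bigr)\Bigr].
\]
A set containing some $j$ with $|b_j-p_j|\ge2H$ never beats the empty set in this maximum. So the maximum depends on $b$ and $p$ only through the variables $\min\{|b_j-p_j|,2H\}$. Their joint law is the same for all $p\in\mathcal Q$. Hence $c_A\in[0,H]$ does not depend on $p\in\mathcal Q$, and $c_\varnothing=0$.

A high buyer draws $b_1,\dots,b_m$ independently and uniformly from $[\frac45,\frac9{10}]$, and has valuation $B(X):=b(X)-c_X$. At prices in $\mathcal Q$ she buys every offered good. Both types have marginal values in $[0,1]$.

The constants $c_A$ cancel when we average over the two types:
\[
U_A(p)=\sum_{j\in A}J(p_j)\qquad\text{for all }A\subseteq[m],\ p\in\mathcal Q .
\]
By Lemma~\ref{lem:dec}(b) and the continuity of $q_A$, the $j$-th coordinate of $q_A(p)$ is $-J'(p_j)=\P[b\ge p_j]$. By \eqref{eq:dec}, the expected gain from trade of the base market is
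\begin{equation}\label{eq:base}
G_0(p)=\sum_{j=1}^mg(p_j)\qquad\text{for }p\in\mathcal Q .
\end{equation}

For any $p\in[0,1]^m$, the buyer chooses as the additive buyer with values $b$ would, unless $|b_j-p_j|\le2H$ for some $j$. This exception has probability $O(h)$, and the two valuations differ by at most $2H$. So \eqref{eq:base} holds everywhere up to $O(h)$. Outside $\mathcal Q$, some coordinate is at distance at least $\frac1{20}$ from $\Lambda$, and \eqref{eq:saw} gives $G_0(p)<mg^\star$ when $K_0$ is large. Thus $\max G_0=mg^\star$, and every point of $\Lambda^m$ is optimal.

Conditionally on the buyer's type and on $\xi$, each of her thresholds is $a\cdot b$ plus a constant, and $b$ is uniform on a cube of constant side. The base market therefore satisfies (bd) with a constant independent of $K$.

\paragraph{Step 3: hidden improvements.}
Let $\Gamma:=(\Lambda\setminus\{\frac3{10},\frac12\})^m$, so that $|\Gamma|=(K-1)^m$. For $x\in\Gamma$, the \emph{cell} of $x$ is $\{p:\|p-x\|_\infty<4h\}$, and its \emph{shell} is $\{p:h<\|p-x\|_\infty<4h\}$. The cells are disjoint and lie in $[\frac3{10},\frac12]^m$. By \eqref{eq:saw} and \eqref{eq:base}, every price in a shell has gap at least $ch$ in the base market.

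Fix $x\in\Gamma$, and describe the low buyer by the variables $v_X:=(w_X-x(X))/h$. With probability $(5h)^m$ we have $\|b-x\|_\infty\le h$. Given such a $b$, the vector $v$ is uniform on a cube of side $4m+4$ that contains $[-m-2,m+2]^{2^m}$. The density of $v$ on the latter cube is therefore at least $c_1h^m$, for a constant $c_1>0$.

Let $\psi_0(s):=(1-|s|)^+$ and $\psi(s):=\min\{1,(3-|s|)^+\}$, and let $\Phi$ be the CDF of the uniform distribution on $[-m-2,-m-1]$. Set
\[
\Psi_X:=\begin{cases}\psi_0&\text{if }X=\varnothing,\\ \psi&\text{if }|X|=1,\\ \Phi&\text{if }|X|\ge2,\end{cases}
\qquad\qquad \rho(v):=-\prod_{X\subseteq[m]}\Psi_X'(v_X).
\]
The function $\rho$ is supported in $[-m-2,m+2]^{2^m}$, has integral zero, and satisfies $|\rho|\le1$. For $0<\mu\le c_1h^m$, define \emph{market $x$} by adding $\mu\rho$ to the low buyer's density of $v$. The new law is a probability measure bounded by twice the old one. Market $x$ therefore has valid valuations, and satisfies (iv) and (bd) with a constant independent of $K$.

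We compare market $x$ with the base market at a price $p=x+hz$. Suppose first that some good $j$ is not offered. Then the buyer's choice and surplus do not involve $v_{\{j\}}$, and $\rho$ integrates to zero in this variable. So nothing changes. For the same reason, $\E[w_\varnothing]$ does not change.

Suppose now that all goods are offered. The low buyer maximizes $v_X-z(X)$. Since $\rho$ is a product, her probability of choosing $X$ changes by
\begin{equation}\label{eq:dq}
-\mu\int_\R\Psi_X'\bigl(s+z(X)\bigr)\prod_{Y\ne X}\Psi_Y\bigl(s+z(Y)\bigr)\dif s .
\end{equation}
The CDF of $\max_X(v_X-z(X))$ changes by $-\mu\prod_Y\Psi_Y(s+z(Y))$. Hence her expected surplus changes by
\begin{equation}\label{eq:dU}
\mu h\int_\R\prod_Y\Psi_Y\bigl(s+z(Y)\bigr)\dif s .
\end{equation}
Because of the factor indexed by $\varnothing$, both integrals are restricted to $|s|\le1$. There are three cases.
\begin{itemize}
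\item If $|z_j|\ge4$ for some $j$, the factor indexed by $\{j\}$ vanishes. Both \eqref{eq:dq} and \eqref{eq:dU} are zero.
\item If $\|z\|_\infty\le1$, then for every $Y\neq\varnothing$ the function $s\mapsto\Psi_Y(s+z(Y))$ equals $1$ on $[-1,1]$. Since $\int\psi_0'=0$ and $\int\psi_0=1$, expression \eqref{eq:dq} is zero for every $X$, and \eqref{eq:dU} equals $\mu h$.
\item In the shell, \eqref{eq:dq} is $O(\mu)$. In the base market each bundle is chosen there with probability at least $\frac12\,8^{-m}$, because a low buyer has $b_j>p_j+2H$ with probability at least $\frac18$, and likewise $b_j<p_j-2H$. For large $K_0$, bounding $\KL$ by $\chi^2$ shows that the divergence between the two feedback distributions is $O(\mu^2)$.
\end{itemize}
In summary, the feedback distinguishes market $x$ from the base market only in the shell of $x$. Outside the cell of $x$ we have $G_x=G_0\le mg^\star$. At the center, \eqref{eq:dec} and \eqref{eq:saw} give
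\begin{equation}\label{eq:bump}
G_x(x)=mg^\star+\frac{\mu h}2\prod_{j}F(x_j)\ge mg^\star+c\mu h .
\end{equation}

\paragraph{Step 4: the regret.}
Fix an algorithm, and let $R^0$ be its regret in the base market. Let $N_x$ and $N_x'$ be the numbers of rounds it spends in the cell and in the shell of $x$. Then
\[
\sum_xN_x\le T,\qquad ch\sum_x\E_0[N_x']\le R^0 .
\]
We may assume $|\Gamma|\ge12$. By Markov's inequality, some $x\in\Gamma$ satisfies both $\E_0[N_x]\le T/4$ and $\E_0[N'_x]\le3R^0/(ch|\Gamma|)$.

By the chain rule, the divergence between the laws of the whole interaction in the base market and in market $x$ is $O(\mu^2\,\E_0[N'_x])$. If $R^0\le c_2h|\Gamma|/\mu^2$ for a small enough constant $c_2$, this divergence is at most $1/8$. Pinsker's inequality then gives $\E_x[N_x]\le T/2$, and by \eqref{eq:bump} the regret in market $x$ is at least $c\mu hT/2$. In either case,
\[
R_T^\star\ge c\,\min\bigl\{h^{1-m}\mu^{-2},\ \mu hT\bigr\}.
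\]
Taking $K$ constant and $\mu=c_1h^mT^{-1/3}$ gives $\Omega(T^{2/3})$. Taking $K=\Theta(T^{1/(4m)})$ and $\mu=c_1h^m$ makes both terms of order $T^{(3m-1)/(4m)}$.
\end{proof}

\section{Realistic Feedback and Weak Budget Balance (bd)}

We now drop independence and allow the intermediary to keep a margin. The learner posts a profile $\mathbf p=(p^0,p^1,\dots,p^n)\in[0,1]^{m(n+1)}$ with $p^i\ge p^0$ for every buyer $i$. Seller $j$ offers her good if $S_j\le p^0_j$, and receives $p_j^0$ if it is sold. Buyer $i$ chooses and pays according to $p^i$. The reward and the feedback are defined as before, and the benchmark is the best fixed profile.

\begin{theorem}\label{thm:wbb}
Fix $m,n\ge1$. Under realistic feedback, weak budget balance, and (bd), we have $R_T^\star\le T^{3/4+o(1)}$. If $M$ is at least a constant depending on $m$ and $n$, then also $R_T^\star=\Omega(T^{3/4})$.
\end{theorem}

\begin{proof}
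The comparisons of different agents now involve disjoint coordinates of $\mathbf p$. A family of normals is thus linearly independent exactly when the subfamily of each agent is. By (bd), the expected gain $G(\mathbf p)$ is polyhedral and Lipschitz.

We simulate a query to $G(\mathbf p)$ in one round, extending the two-price estimators of \cite{CCCFL24,AFF24}. The gain from trade is the sum of $m+n+1$ terms: the intermediary's profit and the gains of the agents. Fix the valuations, and let $\lambda$ be uniform on $[0,1]$.
\begin{itemize}
\item The profit is observed by posting $\mathbf p$.
\item Replace $p^0_j$ by $\lambda p^0_j$. Whether good $j$ would be bought if offered does not change. Hence $p_j^0\,\I\{j\text{ is sold}\}$, averaged over $\lambda$, equals the gain of seller $j$ at $\mathbf p$.
\item Replace $p^i$ by $p^i+\lambda(\one-p^i)$. The set $A_i$ does not change. As in Lemma~\ref{lem:dec}(b), the quantity $|X_i|-p^i(X_i)$, averaged over $\lambda$, equals the gain of buyer $i$ at $\mathbf p$.
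\end{itemize}
All these profiles are weakly budget balanced. Choosing one term uniformly at random and multiplying its observation by $m+n+1$ gives a bounded sample with mean $G(\mathbf p)$.

Survey $G$ at accuracy $T^{-1/4}$ on the feasible profiles whose coordinates are multiples of $1/T$. This takes $T^{3/4+o(1)}$ rounds. Then post the profile with the best estimate in all remaining rounds. Rounding all prices up preserves feasibility, so this profile has gap $O(T^{-1/4})$ with probability at least $1-T^{-2}$. The upper bound follows.

For the lower bound we use a result of Chen, Jin, Lu, and Zhang \cite[Theorem~3 and Section~5.3]{CJLZ25}. In bilateral trade with two-bit feedback, every two-price algorithm whose total profit is almost surely nonnegative has regret $\Omega(T^{3/4})$ on some i.i.d.\ correlated instance whose density is bounded by a constant. Weakly budget balanced algorithms meet this profit condition, and our feedback is a function of the two bits. Remark~\ref{rem:pad} extends the bound to all $m$ and $n$: since $p^i\ge p^0$, the added buyers and goods still never trade.
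\end{proof}

\section{Conclusions}

We determined the regret exponent of posted item prices in two-sided markets with combinatorial buyers. With independent agents and strong budget balance it equals $\max\{2/3,\,3/4-1/(4m)\}$, whatever the number of buyers. Learning what the agents choose never costs more than $T^{2/3+o(1)}$. From four goods onward, the dominant cost is learning how much the buyers gain.

Several questions remain. We do not know whether the factors $T^{o(1)}$ can be made polylogarithmic, or how the regret must depend on $m$ and $M$ when these grow with $T$. Our upper bound applies to unit-demand buyers, but our lower bound uses buyers who purchase bundles, so that special case could have a smaller exponent. It would also be interesting to allow sellers who hold several goods and may withhold some of them strategically.

\begin{thebibliography}{99}
\small
\bibitem{AG76} R.~Ahlswede and P.~G\'acs. Spreading of sets in product spaces and hypercontraction of the Markov operator. \emph{Annals of Probability}, 4, 1976.
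\bibitem{AFF24} Y.~Azar, A.~Fiat, and F.~Fusco. An $\alpha$-regret analysis of adversarial bilateral trade. \emph{Artificial Intelligence}, 337, 2024.
\bibitem{BFN24} M.~Babaioff, A.~Frey, and N.~Nisan. Learning to maximize gains from trade in small markets. In \emph{EC}, 2024.
\bibitem{BCCF24} M.~Bernasconi, M.~Castiglioni, A.~Celli, and F.~Fusco. No-regret learning in bilateral trade via global budget balance. In \emph{STOC}, 2024.
\bibitem{BK21} A.~Braun and T.~Kesselheim. Truthful mechanisms for two-sided markets via prophet inequalities. In \emph{EC}, 2021.
\bibitem{BG04} H.-J.~Bungartz and M.~Griebel. Sparse grids. \emph{Acta Numerica}, 13, 2004.
\bibitem{CLM26a} M.~Castiglioni, A.~Lunghi, and A.~Marchesi. The sample complexity of uniform approximation for multi-dimensional CDFs and fixed-price mechanisms. arXiv:2602.10868, 2026.
\bibitem{CLM26b} M.~Castiglioni, A.~Lunghi, and A.~Marchesi. Breaking the $T^{3/4}$ barrier for regret minimization with bi-dimensional CDFs. arXiv:2607.20258, 2026.
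\bibitem{CLM26c} M.~Castiglioni, A.~Lunghi, and A.~Marchesi. Optimal regret for profit maximization in bilateral trade. arXiv:2611.09558, 2026.
\bibitem{CCCFL21} N.~Cesa-Bianchi, T.~Cesari, R.~Colomboni, F.~Fusco, and S.~Leonardi. A regret analysis of bilateral trade. In \emph{EC}, 2021.
\bibitem{CCCFL23} N.~Cesa-Bianchi, T.~Cesari, R.~Colomboni, F.~Fusco, and S.~Leonardi. Repeated bilateral trade against a smoothed adversary. In \emph{COLT}, 2023.
\bibitem{CCCFL24} N.~Cesa-Bianchi, T.~Cesari, R.~Colomboni, F.~Fusco, and S.~Leonardi. Bilateral trade: A regret minimization perspective. \emph{Mathematics of Operations Research}, 49, 2024.
\bibitem{CCK25} N.~Cesa-Bianchi, R.~Colomboni, and M.~Kasy. Adaptive maximization of social welfare. \emph{Econometrica}, 93, 2025.
\bibitem{CJLZ25} H.~Chen, Y.~Jin, P.~Lu, and C.~Zhang. Tight regret bounds for fixed-price bilateral trade. arXiv:2504.04349, 2025.
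\bibitem{CGKLRT20} R.~Colini-Baldeschi, P.~Goldberg, B.~de~Keijzer, S.~Leonardi, T.~Roughgarden, and S.~Turchetta. Approximately efficient two-sided combinatorial auctions. \emph{ACM Transactions on Economics and Computation}, 8, 2020.
\bibitem{JMT17} Z.~Ji, R.~Mehta, and M.~Telgarsky. Social welfare and profit maximization from revealed preferences. arXiv:1711.02211, 2017.
\bibitem{KSU19} R.~Kleinberg, A.~Slivkins, and E.~Upfal. Bandits and experts in metric spaces. \emph{Journal of the ACM}, 66, 2019.
\bibitem{LSW20} T.~Lattimore, C.~Szepesv\'ari, and G.~Weisz. Learning with good feature representations in bandits and in RL with a generative model. In \emph{ICML}, 2020.
\bibitem{LCM25} A.~Lunghi, M.~Castiglioni, and A.~Marchesi. Online two-sided markets: Many buyers enhance learning. Preprint, 2025.
\bibitem{Mar76} R.~Maronna. Robust M-estimators of multivariate location and scatter. \emph{Annals of Statistics}, 4, 1976.
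\bibitem{MS83} R.~Myerson and M.~Satterthwaite. Efficient mechanisms for bilateral trading. \emph{Journal of Economic Theory}, 29, 1983.
\bibitem{RSUW16} A.~Roth, A.~Slivkins, J.~Ullman, and Z.~S.~Wu. Multidimensional dynamic pricing for welfare maximization. arXiv:1607.05397, 2016.
\bibitem{Tao06} T.~Tao. Szemer\'edi's regularity lemma revisited. \emph{Contributions to Discrete Mathematics}, 1, 2006.
\end{thebibliography}

\appendix

\section{Proof of the Approximation Lemma}

It suffices to treat a single term $f$ of the form \eqref{eq:poly}. For $x\in\R$, let $[x]_\ell:=b^{-\ell}\lfloor b^\ell x\rfloor$ for $0\le\ell\le L$, and let $[x]_{L+1}:=x$. Define
\[
\chi_{r,0}(p):=\I\{[a_r\cdot p]_0\le V_r\},\qquad
\chi_{r,\ell}(p):=\I\{[a_r\cdot p]_\ell\le V_r\}-\I\{[a_r\cdot p]_{\ell-1}\le V_r\}\quad(1\le\ell\le L+1).
\]
For $\ell\ge1$, the variable $\chi_{r,\ell}(p)$ vanishes unless $V_r$ lies in a given interval of length at most $b^{1-\ell}$. Telescoping each indicator in \eqref{eq:poly} gives
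\[
f=\sum_{\boldsymbol\ell\in\{0,\dots,L+1\}^k}g_{\boldsymbol\ell},\qquad g_{\boldsymbol\ell}(p):=\E\Bigl[W\prod_{r=1}^k\chi_{r,\ell_r}(p)\Bigr].
\]
There are $O(1)$ terms, each of magnitude $O(1)$.

Fix $\boldsymbol\ell$. Scan the indices $r$ in order of nonincreasing $\ell_r$, and keep an index if its normal is not in the span of the normals already kept. Let $R$ be the set of kept indices, so that $|R|\le d$, and let $w:=\sum_{r\in R}\ell_r$. The density bound gives
\[
\|g_{\boldsymbol\ell}\|_\infty=O\Bigl(\prod_{r\in R:\ \ell_r\ge1}b^{1-\ell_r}\Bigr).
\]
This is $O(b^{-L})$ if $w\ge L+d$. It is also $O(b^{-L})$ if some $\ell_r$ equals $L+1$, because the first index scanned is always kept. Discard all such terms.

A remaining term depends on $p$ only through the vector $\bigl([a_r\cdot p]_{\ell_r}\bigr)_{r\le k}$. Partition $[0,1]^d$ according to the value of this vector. Its coordinates in $R$ jointly take $O(b^w)=O(b^{L+d})$ values. Every other normal $a_r$ is a linear combination, with coefficients $O(1)$, of kept normals $a_{r'}$ with $\ell_{r'}\ge\ell_r$. Once the coordinates in $R$ are fixed, $a_r\cdot p$ is thus confined to an interval of length $O(b^{-\ell_r})$, and $[a_r\cdot p]_{\ell_r}$ takes $O(1)$ values. The partition has $O(b^{L+d})$ parts. \qed

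\section{Proof of the Reconstruction Lemma}

The notation of this appendix is independent of the market. Suppose that the lemma is false for some $D$ and $\eta$. Then there is a sequence of counterexamples with $N\to\infty$, and we work along this sequence. A quantity is \emph{small} if it is at most $N^{o(1)}$. It is \emph{negligible} if it is eventually at most $N^{-C}$ for every constant $C$. A matrix is negligible if its operator norm is.

We first refine the partitions so that averaging over them mixes quickly. Products of many averaging operators are then close to matrices of low rank. Finally, we build an operator that annihilates the given step functions, by induction on the set of partitions involved.

\subsection{Regularizing the Partitions}

Give $Z$ the uniform distribution and view partitions as random variables. We write $H$ for entropy in nats, and $\cC(z)$ for the part of $\cC$ containing $z$.

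Consider tuples $(\cC_1,\dots,\cC_D)$ in which $\cC_k$ refines $\cP_k$. For a nonempty $\sigma\subseteq[D]$, let $\cC_\sigma$ be the finest common coarsening of the $\cC_k$ with $k\in\sigma$. Set $\kappa:=2^{-D-4}\eta$, and fix a tuple that minimizes
\begin{equation}\label{eq:pot}
\sum_{k=1}^DH(\cC_k)-\kappa\sum_{\sigma\ne\varnothing}H(\cC_\sigma).
\end{equation}
Let $P_\sigma$ be the symmetric stochastic matrix that averages over the parts of $\cC_\sigma$. For a probability vector $\nu$ on $Z$, define
\[
\Delta_\sigma(\nu):=\KL(\nu\,\|\,P_\sigma\nu)=H(P_\sigma\nu)-H(\nu)=\E_{z\sim\nu}\bigl[\ln|\cC_\sigma(z)|\bigr]-H_\nu\bigl(z\mid\cC_\sigma(z)\bigr).
\]
We write $P_k$ and $\Delta_k$ when $\sigma=\{k\}$, and set $\Delta_\varnothing:=0$. If $\tau\subseteq\sigma$, then $P_\sigma P_\tau=P_\sigma$ and $\Delta_\tau\le\Delta_\sigma$.

\begin{lemma}\label{lem:reg}
Let $\lambda_N:=1+\ln(1+\ln N)$.
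\begin{enumerate}
\item[(a)] For at least three quarters of the points $z$, we have $|\cC_k(z)|\ge|Z|/(8DKN^{\eta/2})$ for all $k$.
\item[(b)] For all $\sigma$ and $\nu$, we have $\kappa\,\Delta_\sigma(\nu)\le\sum_{k\in\sigma}\bigl(\Delta_k(\nu)+\lambda_N\bigr)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Comparing \eqref{eq:pot} with its value at the original partitions gives
\[
\E_z\Bigl[\sum_k\ln\frac{|\cP_k(z)|}{|\cC_k(z)|}\Bigr]=\sum_k\bigl(H(\cC_k)-H(\cP_k)\bigr)\le\kappa2^D\ln N=\frac\eta{16}\ln N .
\]
By Markov's inequality, all the ratios are at most $N^{\eta/2}$ except on one eighth of the points. In addition, at most one eighth of the points have $|\cP_k(z)|<|Z|/(8DK)$ for some $k$.

(b) Let $\cU$ be any partition, and refine $\cC_k$ by $\cU$ for every $k\in\sigma$. The first sum in \eqref{eq:pot} increases by $\sum_{k\in\sigma}H(\cU\mid\cC_k)$. No term of the second sum decreases, and $H(\cC_\sigma)$ increases by at least $H(\cU\mid\cC_\sigma)$. By minimality,
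\[
\kappa H(\cU\mid\cC_\sigma)\le\sum_{k\in\sigma}H(\cU\mid\cC_k).
\]
Take $\cU=\{E,Z\setminus E\}$, where $E$ is nonempty, and let $\nu_E$ be uniform on $E$. For any nonempty $\tau$, with $t:=P_\tau\one_E$,
\[
H(\cU\mid\cC_\tau)=\E\Bigl[t\ln\frac1t\Bigr]+\E\Bigl[(1-t)\ln\frac1{1-t}\Bigr].
\]
The first term equals $\Delta_\tau(\nu_E)|E|/|Z|$. The second lies between $0$ and $\E[t]=|E|/|Z|$. Hence
\begin{equation}\label{eq:sets}
\kappa\,\Delta_\sigma(\nu_E)\le\sum_{k\in\sigma}\bigl(\Delta_k(\nu_E)+1\bigr).
\end{equation}

For a general $\nu$, draw $z\sim\nu$, and then draw $\omega$ uniformly from $(0,\nu(z))$. Given $\omega$, the law $\nu_\omega$ of $z$ is uniform on the set $\{\nu>\omega\}$. The variable $-\ln\omega$ is nonnegative with mean $H(\nu)+1$, so its differential entropy is at most $1+\ln(1+\ln N)$. Given $z$, it is a shifted standard exponential variable, with differential entropy $1$. The mutual information between $z$ and $\omega$ is therefore at most $\lambda_N-1$.

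Joint convexity of $\KL$ gives $\Delta_\sigma(\nu)\le\E[\Delta_\sigma(\nu_\omega)]$. Concavity of entropy gives
\[
\E[\Delta_k(\nu_\omega)]\le H(P_k\nu)-H(z\mid\omega)\le\Delta_k(\nu)+\lambda_N-1 .
\]
Averaging \eqref{eq:sets} over $\omega$ proves (b).
\end{proof}

A \emph{$\sigma$-word} is a product $P_{\tau_1}\cdots P_{\tau_\ell}$ with $\tau_1\cup\dots\cup\tau_\ell=\sigma$. It is important that the next bound does not depend on the lengths of the words.

\begin{lemma}[Mixing]\label{lem:mix}
For every $\zeta>0$ there is $s=s(D,\kappa,\zeta)$ such that, for all large $N$, every product of $s$ $\sigma$-words is entrywise at most $N^\zeta P_\sigma$.
\end{lemma}

\begin{proof}
Let $W=P_{\tau_1}\cdots P_{\tau_\ell}$ be such a product. Its entries between different parts of $\cC_\sigma$ vanish. Suppose that $W(z,z')>N^\zeta/|\Gamma|$ for two points of a part $\Gamma$. We derive an upper bound on $s$.

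Consider the Markov chain $z=z_0,z_1,\dots,z_\ell$ with transition matrices $P_{\tau_t}$, and condition it on $z_\ell=z'$. Let $\nu_t$ be the conditional law of $z_t$. The points $z_{t-1}$ and $z_t$ lie in the same part of $\cC_{\tau_t}$, so $P_{\tau_t}\nu_{t-1}=P_{\tau_t}\nu_t$. With $u_t:=\Delta_{\tau_t}(\nu_t)$ and $u_t':=\Delta_{\tau_t}(\nu_{t-1})$, it follows that
\[
H(\nu_t)-H(\nu_{t-1})=u'_t-u_t .
\]
Both endpoints are deterministic, so $\sum_tu_t'=\sum_tu_t$.

The divergence of the conditioned path from the unconditioned one is $\ln(1/W(z,z'))$. The past determines $\cC_{\tau_t}(z_t)$, so the chain rule gives
\[
\sum_tu_t\le\sum_t\Bigl(\E\bigl[\ln|\cC_{\tau_t}(z_t)|\bigr]-H(z_t\mid z_0,\dots,z_{t-1})\Bigr)=\ln\frac1{W(z,z')}<\ln|\Gamma|-\zeta\ln N .
\]
Since $H(\nu_t)\le\sum_{t'}u'_{t'}$, we obtain
\begin{equation}\label{eq:mix}
\sum_t(u_t+u_t')\le2\ln N,\qquad\Delta_\sigma(\nu_t)=\ln|\Gamma|-H(\nu_t)>\zeta\ln N\quad\text{for every }t .
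\end{equation}

Now consider one of the $s$ words, and let $E$ be the sum of $u_t+u_t'$ over its steps. Read the word from left to right, and let $\tau$ be the union of the indices read so far. Initially $\tau=\varnothing$ and $\Delta_\tau=0$. We track $\Delta_\tau$.
\begin{itemize}
\item Just before a step $t$ with $\tau_t\not\subseteq\tau$, replace $\tau$ by $\tau\cup\tau_t$. By Lemma~\ref{lem:reg}(b) and monotonicity,
\[
\Delta_{\tau\cup\tau_t}(\nu_{t-1})\le\frac D\kappa\bigl(\Delta_\tau(\nu_{t-1})+u_t'+\lambda_N\bigr).
\]
\item During a step with $\tau_t\subseteq\tau$ we have $P_\tau\nu_t=P_\tau\nu_{t-1}$, so $\Delta_\tau$ increases by at most $u_t$.
\end{itemize}
The set $\tau$ is enlarged at most $D$ times, and it ends at $\sigma$. At the end of the word we therefore have $\Delta_\sigma\le C(E+\lambda_N)$, where $C=C(D,\kappa)$.

Since $\lambda_N=o(\ln N)$, the second part of \eqref{eq:mix} gives $E\ge\zeta\ln N/(2C)$ for large $N$. This holds for each of the $s$ words. The first part of \eqref{eq:mix} then gives $s\le4C/\zeta$, so any larger $s$ has the required property.
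\end{proof}

\subsection{Subspaces of Low Dimension}

\begin{lemma}\label{lem:low}
Let $\Gamma$ be a finite set, let $\mathcal W\subseteq\R^\Gamma$ be a subspace of dimension $r$, and let $\theta\in(0,1)$. There are a set $\Gamma'\subseteq\Gamma$ with $|\Gamma'|\ge(1-\theta)|\Gamma|$ and a matrix $R$ of rank at most $r$ such that
\[
|R(z,y)|\le\frac r{\theta|\Gamma|}\quad\text{for all }z,y,\qquad Rw=\one_{\Gamma'}\,w\quad\text{for all }w\in\mathcal W,
\]
where the last product is pointwise.
\end{lemma}

\begin{proof}
The case $r=0$ is trivial. Otherwise write the elements of $\mathcal W$ as $w(z)=\phi(z)^\top v$ with $v\in\R^r$, and let $\beta:=r/\theta$. For a positive definite matrix $\Sigma$, set
\[
t(y):=\phi(y)^\top\Sigma^{-1}\phi(y),\qquad u(y):=\frac{\beta}{\max\{\beta,t(y)\}} .
\]
Fix $\lambda>0$, and let $y$ be uniform on $\Gamma$. The map $\Sigma\mapsto\lambda I+\E[u(y)\phi(y)\phi(y)^\top]$ is continuous, and it sends the compact convex set $\{\lambda I\preceq\Sigma\preceq\lambda I+\E[\phi\phi^\top]\}$ into itself. By Brouwer's theorem it has a fixed point $\Sigma$. At this point,
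\[
\E[\min\{t,\beta\}]=\E[ut]=\operatorname{tr}\bigl(\Sigma^{-1}(\Sigma-\lambda I)\bigr)\le r .
\]
Hence $\Gamma':=\{t\le\beta\}$ has at least $(1-\theta)|\Gamma|$ points. Define
\[
R(z,y):=\one_{\Gamma'}(z)\,\phi(z)^\top\Sigma^{-1}\phi(y)\,u(y)/|\Gamma| .
\]
This matrix has rank at most $r$. By the Cauchy--Schwarz inequality, $|\Gamma|\,|R(z,y)|\le\sqrt{\beta t(y)}\,u(y)\le\beta$. For $z\in\Gamma'$,
\[
|Rw(z)-w(z)|=\lambda\,|\phi(z)^\top\Sigma^{-1}v|\le\sqrt{\lambda\beta}\,\|v\|_2 .
\]
Let $\lambda\to0$ along a subsequence on which $\Gamma'$ is constant and $R$ converges. The limit has all the required properties.
\end{proof}

\subsection{Filters}

We use the following terms for matrices indexed by $Z$.
\begin{itemize}
\item A \emph{block of type $\sigma$ and size $L\ge1$} is a matrix $B$ with $|B|\le LP_\sigma$ entrywise, whose restriction to each part of $\cC_\sigma$ has rank at most $L$.
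\item A \emph{monomial} is a product of one or more blocks, with a sign. Its size is the product of their sizes.
\item A \emph{$\sigma$-polynomial} is a sum of monomials in which all types are subsets of $\sigma$. Its size is the sum of the sizes of the monomials.
\item A \emph{mask} is a diagonal matrix with entries in $\{0,1\}$.
\item A \emph{$\sigma$-filter} is a matrix $J-X$, where $J$ is a mask with $(1-o(1))|Z|$ ones and $X$ is a $\sigma$-polynomial of small size.
\end{itemize}
Types and sizes always refer to a given representation. The matrices $P_\tau$ are doubly stochastic, so the size of a polynomial bounds both its operator norm and its absolute row sums. Multiplying a block by a mask, on either side, preserves its type and size. Consequently, the product of a bounded number of $\sigma$-filters is a $\sigma$-filter. A $\tau$-filter is also a $\sigma$-filter whenever $\tau\subseteq\sigma$.

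\begin{lemma}\label{lem:filter}
Let $\sigma\ne\varnothing$, and let $\mathcal F$ be a family of blocks whose types are subsets of $\sigma$ and whose total size is small. There is a $\sigma$-filter $Y$ such that $YB$ is negligible, uniformly over $B\in\mathcal F$.
\end{lemma}

\begin{proof}
We use induction on $|\sigma|$. Fix $\zeta\in(0,1/3)$, take $s$ from Lemma~\ref{lem:mix}, and let $j:=\lceil2/\zeta^2\rceil$. Call a type \emph{proper} if it is a proper subset of $\sigma$. Let $\mathcal F'$ consist of the blocks of $\mathcal F$ of proper type.

\paragraph{Step 1: forcing the types to alternate.}
We build a product $Y_0$ of a bounded number of filters, starting from the identity. For each $B\in\mathcal F'$ we maintain an expansion of $Y_0B$ as a negligible matrix plus a sum of monomials. These monomials contain only blocks of proper type, and their total size over all $B$ is small. If $|\sigma|=1$, then $\mathcal F'$ is empty and $Y_0$ remains the identity.

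A \emph{pass} begins by labeling each monomial with the type of its leftmost block. It then processes the nonempty proper subsets $\tau$ of $\sigma$ in order of nondecreasing cardinality.

To process $\tau$, consider the leftmost blocks of the monomials labeled $\tau$. A label always contains the type of the leftmost block, so these blocks have types contained in $\tau$. By induction, some $\tau$-filter $J-X$ makes all of them negligible. Multiply $Y_0$ on the left by $J-X$, and update the expansions as follows.
\begin{itemize}
\item The monomials labeled $\tau$ are moved into the negligible part.
\item Any other monomial $\Pi$ is replaced by $J\Pi$ and by the products $-X'\Pi$, where $X'$ ranges over the monomials of $X$. The monomial $J\Pi$ keeps the label of $\Pi$. The label of $-X'\Pi$ is the union of that label and the types occurring in $X'$.
\end{itemize}
A label either stays the same or grows in cardinality. Hence a label that has been processed never reappears during the pass, and at the end every label equals $\sigma$.

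So, for each surviving monomial, the blocks added during the pass and the previous leftmost block have types whose union is $\sigma$. The previous leftmost block has proper type, so at least one block was added. It follows that the blocks added during any two consecutive passes have types whose union is $\sigma$.

Perform $2sj$ passes. For fixed $\zeta$ this uses a bounded number of filters, so all sizes remain small and all errors remain negligible.

\paragraph{Step 2: what survives has low rank.}
Each surviving monomial is now a product of $j$ factors, in each of which the sequence of types forms $s$ consecutive $\sigma$-words. By Lemma~\ref{lem:mix}, each factor is entrywise at most $N^{2\zeta}P_\sigma$ in absolute value, for large $N$. On each part $\Gamma$ of $\cC_\sigma$, its Frobenius norm is thus at most $N^{2\zeta}$.

Let $r:=\lceil N^{6\zeta}\rceil$. Truncating the singular value decomposition writes each factor, on $\Gamma$, as a matrix of rank at most $r$ plus a matrix of norm at most $N^{2\zeta}/\sqrt r\le N^{-\zeta}$. The product of the $j$ factors differs from the product of the $j$ remainders by a matrix of rank at most $jr$. The product of the remainders has norm at most $N^{-j\zeta}\le N^{-2/\zeta}$.

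The number of monomials is small. Moreover, if $B\in\mathcal F$ has type $\sigma$, then $Y_0B$ has rank at most the size of $B$ on each part, because $Y_0$ is block diagonal with respect to $\cC_\sigma$. We conclude that there are subspaces $\mathcal W_\Gamma\subseteq\R^\Gamma$, each of dimension at most $N^{7\zeta}$, with the following property. For every $B\in\mathcal F$, the matrix $Y_0B$ is within $N^{-2/\zeta+o(1)}$ in norm of a matrix whose columns lie in $\bigoplus_\Gamma\mathcal W_\Gamma$.

\paragraph{Step 3: removing the low-rank part.}
Apply Lemma~\ref{lem:low} on each part with $\theta:=N^{-\zeta}$. This gives a mask $J$ with at least $(1-N^{-\zeta})|Z|$ ones and a block $R$ of type $\sigma$ and size $N^{8\zeta}$, such that $J-R$ vanishes on $\bigoplus_\Gamma\mathcal W_\Gamma$.

Let $Y:=(J-R)Y_0$. For all large $N$, this matrix is a mask with at least $(1-\zeta)|Z|$ ones minus a $\sigma$-polynomial of size at most $N^{9\zeta}$. It satisfies
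\[
\|YB\|\le N^{9\zeta-2/\zeta}\le N^{-1/\zeta}\qquad\text{for all }B\in\mathcal F .
\]
This holds for every fixed $\zeta$. Letting $\zeta$ tend to zero sufficiently slowly along the sequence gives the required filter.
\end{proof}

\subsection{Completing the Proof}

Each matrix $P_k$ is a block of type $\{k\}$ and size $1$. By Lemma~\ref{lem:filter}, there is a $[D]$-filter $J-Q$ such that $(J-Q)P_k$ is negligible for every $k$. Let $Z'$ be the set of points that are kept by $J$ and satisfy Lemma~\ref{lem:reg}(a). For large $N$ we have $|Z'|\ge|Z|/2$. We check the three conditions of Lemma~\ref{lem:recon} for $z\in Z'$ and large $N$.

First, the absolute row sums of $Q$ are at most its size, which is at most $N^\eta$.

Second, consider a monomial of size $L$ whose leftmost block has type $\tau$. In absolute value it is entrywise at most $LP_\tau W$, where $W$ is doubly stochastic. Moreover,
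\[
(P_\tau W)(z,y)=\frac1{|\cC_\tau(z)|}\sum_{z'\in\cC_\tau(z)}W(z',y)\le\frac1{|\cC_\tau(z)|}\le\frac{8DKN^{\eta/2}}{|Z|} .
\]
Summing over the monomials of $Q$ gives $|Q(z,y)|\le N^\eta K/|Z|$.

Third, if $g$ is constant on the parts of $\cP_k$, then $g=P_kg$. Hence
\[
|g(z)-Qg(z)|\le\|(J-Q)P_k\|\,\sqrt N\,\|g\|_\infty\le\|g\|_\infty/N .
\]

The conclusion of Lemma~\ref{lem:recon} therefore holds for all large $N$ in our sequence of counterexamples, a contradiction. \qed

\end{document}
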